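# Nearest Prototype Classifiers Are Optimally Robust on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest prototype classifiers (NPCs) admit exact $\ell_2$-robustness certificates, but a more flexible model could conceivably be more robust. We show that this is not so for uniform data on the sphere $S^n$ with $K\le n/2+1$ classes. At every radius, every classifier is matched in all classes simultaneously by an NPC with one prototype per class. This follows from a sharp concentration inequality for $K$ sets, which determines exactly how large sets at prescribed pairwise distances can be. The case $K=2$ is Lévy's concentration inequality. For more classes, the sharp results we know of concern only the perimeter, that is, infinitesimal perturbations. As a consequence we obtain the exact limit of worst-class robust accuracy, and a bound for perceptual threat models under Lipschitz generative models.

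## 1 Introduction

Voráček & Hein (2022), building on Saralajew et al. (2020) and Wang et al. (2019), compute the exact minimal adversarial perturbation of $\ell_2$-NPCs. On MNIST their NPCs have higher certified accuracy than the deterministically certified networks they compare with. For the perceptual metric they place prototypes in an embedding space whose features are normalized to lie on spheres. A certificate describes one given classifier, however. It does not tell us whether another architecture could do better.

Limits valid for all classifiers come from concentration of measure (Gilmer et al., 2018; Fawzi et al., 2018; Mahloujifar et al., 2019; Shafahi et al., 2019). These works apply a two-set inequality, on the sphere that of Lévy (1951), to one class against the rest. The result is sharp for two classes, but three or more decision regions cannot all be spherical caps. Fawzi et al. (2018) suggest that the most robust classifiers are linear in the latent space. Optimal robust classifiers have been derived for two Gaussian classes (Bhagoji et al., 2019) and in a three-class Gaussian setting (Dobriban et al., 2020).

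Geometrically, the multi-class question asks for the *separation distance* of Gromov (1999): how far apart can $K$ sets of given measures be? Eigenvalue methods give estimates that are not sharp (Chung et al., 1996; Gozlan & Herry, 2020). The infinitesimal version is the multi-bubble problem. Milman & Neeman (2022; 2025) solved it in Gaussian space, and on the sphere for few cells. Recent preprints settle the spherical case (Wang, 2026; Xu, 2026; arXiv:2612.10723; arXiv:2612.38858). For two sets, the perimeter inequality integrates to one at finite distance, because the neighbourhood of a set is again a competitor. For $K\geq3$ this argument is unavailable, since shrunken cells no longer partition the space.

**Contributions:** we solve the problem at every finite distance, for any number of classes, in all dimensions $n\ge 2K-2$.

A) We prove a sharp concentration inequality for $K$ subsets of $S^n$ with arbitrary measures (Theorem 2.4). The prescribed distances may be the side lengths of any nondegenerate spherical simplex.

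B) We deduce that NPCs with $K$ prototypes attain the entire Pareto frontier of class-wise robustness (Theorem 2.5). This gives the optimal worst-class robust accuracy in closed form.

C) We transfer the bound to arbitrary semi-metrics, including perceptual ones (Corollary 3.1).

## 2 Optimally Robust NPC Classifiers

Let $S=S^n\subset\mathbb R^{n+1}$ be the unit sphere, with geodesic distance $\operatorname{dist}$ and uniform probability measure $\mu$. On $S$, the geodesic and $\ell_2$ threat models agree up to a change of radius. An $\ell_2$-NPC assigns to $x$ the class of the nearest prototype in $\mathbb R^{n+1}$. Throughout, $K\ge2$.

**Definition 2.1.** The **robust region** $R_i(h,\epsilon)$ of a classifier $h:S\to\{1,\dots,K\}$ consists of all $x$ such that $h=i$ on the open ball of radius $\epsilon$ around $x$.

These are the points of class $i$ whose minimal adversarial perturbation is at least $\epsilon$. Robust regions are closed. Different ones are at distance at least $2\epsilon$, since otherwise some midpoint would receive two labels.

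### 2.1 The sharp bound for separated sets

Fix linearly independent points $p_1,\dots,p_K\in S$ and put $D_{ij}=\operatorname{dist}(p_i,p_j)$.

**Definition 2.2.** Sets $A_1,\dots,A_K\subset S$ are **separated** if $\operatorname{dist}(A_i,A_j)\ge D_{ij}$ for all $i\ne j$. For $\lambda\in(0,\infty)^K$ let
$$w_i=\lambda_ip_i,\qquad L_{ij}(x)=\langle x-p_i,\,w_i-w_j\rangle .$$
The **prototype cells** are
$$N_i(\lambda)=\{x\in S: L_{ij}(x)\ge0\ \text{ for all }j\}.$$

**Lemma 2.3.**

1. The cells $N_i(\lambda)$ are separated.
2. For any $\lambda,\lambda'$ there is an $i$ with $N_i(\lambda')\subset N_i(\lambda)$.
3. If all $D_{ij}=2\epsilon$, there is $z\in\mathbb R^{n+1}$ such that the $\ell_2$-NPC $h$ with prototypes $w_i+z$ satisfies $N_i(\lambda)\subset R_i(h,\epsilon)$ for all $i$.

The main result says that no separated family is larger than these cells.

**Theorem 2.4 (Concentration for $K$ sets).** *Let $n\ge2K-2$, and let $A_1,\dots,A_K\subset S^n$ be separated Borel sets of positive measure. Then there is $\lambda\in(0,\infty)^K$ such that*
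$$\mu(A_i)\le\mu(N_i(\lambda))\qquad\text{for all }i=1,\dots,K .$$

By Lemma 2.3(1), this characterizes the achievable vectors of measures. Taking all $D_{ij}$ equal, it determines Gromov's separation distance of $S^n$ for any $K\le n/2+1$ prescribed measures.

### 2.2 The best possible robustness

For $0<\epsilon\le\pi/2$ define
$$b_{n,K}(\epsilon)=\mu\{x\in S:\ x_1-x_j\ge\sqrt2\,\sin\epsilon\ \text{ for }j=2,\dots,K\}.$$

**Theorem 2.5 (Optimality of NPCs).** *Let $n\ge 2K-2$ and $0<\epsilon\le\pi/2$, and let $h$ be any classifier.*

1. *If all robust regions of $h$ have positive measure, there is an $\ell_2$-NPC $h^*$ with one prototype per class such that $\mu(R_i(h^*,\epsilon))\ge\mu(R_i(h,\epsilon))$ for all $i$.*
2. *In all cases $\min_i\mu(R_i(h,\epsilon))\le b_{n,K}(\epsilon)$. Equality holds for the NPC whose prototypes are the first $K$ coordinate vectors.*

Classes with null robust regions can be discarded before applying part 1. By part 2, for any labelling with balanced classes, the worst-class robust accuracy of any classifier is at most $Kb_{n,K}(\epsilon)$. This value is attained when the labels are those of the NPC above.

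The improvement over the two-set bound is in the exponent. Put $\epsilon=\tau/\sqrt{n\log K}$, and let first $n$ and then $K$ tend to infinity. The gap between the two largest of $K$ independent standard Gaussians, multiplied by $\sqrt{2\log K}$, converges to a standard exponential variable. Hence $Kb_{n,K}(\epsilon)\to e^{-2\tau}$. Lévy's inequality, applied to the smallest decision region, gives only $e^{-\sqrt2\,\tau}$.

### 2.3 How the proof works

We replace the sets by soft one-versus-one classifiers, given by a 1-Lipschitz score for each pair of classes. We then maximize a soft minimum of the class measures, plus a small reward for correlation with the prototypes. There are four steps.

**i) Symmetry:** a maximizer can be folded so that it is symmetric in a hyperplane. This step needs $n\ge 2K-2$.

**ii) Transport:** each score is a Kantorovich potential. It pairs a boundary point $x$ of class $i$ with a boundary point $x'$ of class $j$.

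**iii) Deformation:** conformal maps of the Lorentzian manifold $S\times\mathbb R$ preserve graphs of 1-Lipschitz functions. We sum the second variations along $n+1$ such flows. Up to small errors, separation gives the corner terms the right sign, and the remaining terms combine into squares.

**iv) Rigidity:** the squares force $\lambda_ix-\lambda_jx'=w_i-w_j$ in the limit, which identifies the prototype cells.

Several ideas come from earlier work. Folding by the Borsuk–Ulam theorem is due to White (see Hutchings, 1997). Testing with odd variations, and summing them to control junction terms, is due to Milman & Neeman (2022; 2025). Barycentric terms in isoperimetric functionals were used by Barchiesi et al. (2017) and Heilman (2019). The conformal geometry of $S\times\mathbb R$ is classical, and step ii) uses the needle decomposition of Klartag (2017).

## 3 Perceptual Metric

Voráček & Hein (2022) treat the LPIPS distance as a semi-metric. Our bound extends to this setting under a generative assumption like that of Fawzi et al. (2018).

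**Corollary 3.1.** *Let $n\ge2K-2$ and $0<\epsilon\le\pi/2$. Let $(\mathcal X,d)$ be a semi-metric space, and let the data be $g(x)$, where $x\sim\mu$ and $g:S^n\to\mathcal X$ is $L$-Lipschitz with $L>0$. For every $K$-class classifier on $\mathcal X$ there is a class $i$ such that, with probability at least $1-b_{n,K}(\epsilon)$, some point at distance less than $L\epsilon$ from $g(x)$ is not classified as $i$.*

## 4 Conclusion

For uniform data on a sphere of dimension at least $2K-2$, restricting to NPCs with one prototype per class costs no robustness at any radius. These classifiers can also be certified exactly. Our proof does not cover smaller dimensions, and it does not show that the prototype cells are the only extremal sets. We expect the inequality to hold whenever $K\le n+1$.

## References

- Barchiesi, M., Brancolini, A., Julin, V. Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality. *Ann. Probab.*, 2017.
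- Bhagoji, A. N., Cullina, D., Mittal, P. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- Chung, F., Grigor'yan, A., Yau, S.-T. Upper bounds for eigenvalues of the discrete and continuous Laplace operators. *Adv. Math.*, 1996.
- Dobriban, E., Hassani, H., Hong, D., Robey, A. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.
- Fawzi, A., Fawzi, H., Fawzi, O. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.
- Gilmer, J., et al. Adversarial spheres. arXiv:1801.02774, 2018.
- Gozlan, N., Herry, R. Multiple sets exponential concentration and higher order eigenvalues. *Potential Anal.*, 2020.
- Gromov, M. *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser, 1999.
- Heilman, S. Stable Gaussian minimal bubbles. arXiv:1901.03934, 2019.
- Hutchings, M. The structure of area-minimizing double bubbles. *J. Geom. Anal.*, 1997.
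- Klartag, B. Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.*, 2017.
- Lévy, P. *Problèmes concrets d'analyse fonctionnelle*. Gauthier-Villars, 1951.
- Mahloujifar, S., Diochnos, D., Mahmoody, M. The curse of concentration in robust learning. *AAAI*, 2019.
- Milman, E., Neeman, J. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.*, 2022.
- Milman, E., Neeman, J. The structure of isoperimetric bubbles on $\mathbb R^n$ and $\mathbb S^n$. *Acta Math.*, 2025.
- Saralajew, S., Holdijk, L., Villmann, T. Fast adversarial robustness certification of nearest prototype classifiers for arbitrary seminorms. *NeurIPS*, 2020.
- Shafahi, A., Huang, W. R., Studer, C., Feizi, S., Goldstein, T. Are adversarial examples inevitable? *ICLR*, 2019.
- Voráček, V., Hein, M. Provably adversarially robust nearest prototype classifiers. *ICML*, 2022.
- Wang, L., Liu, X., Yi, J., Zhou, Z.-H., Hsieh, C.-J. Evaluating the robustness of nearest neighbor classifiers: A primal-dual perspective. arXiv:1906.03972, 2019.
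- Wang, Z. Noncritical multi-bubbles and hyperbolic double bubbles. arXiv:2611.00252, 2026.
- Xu, Z.-F. The critical case of the spherical and Euclidean multi-bubble inequalities. arXiv:2612.13811, 2026.
- *Sullivan's multi-bubble isoperimetric conjecture and its spherical analogue*. arXiv:2612.10723, 2026.
- *Lévy–Gromov isoperimetric inequalities for clusters*. arXiv:2612.38858, 2026.

---

The appendix contains all proofs. We write $c_{ij}=\cos D_{ij}$ and $s_{ij}=\sin D_{ij}>0$.

## A Proof of Lemma 2.3

(1) For $x\in N_i$ and $x'\in N_j$, add $\lambda_iL_{ij}(x)\ge0$ and $\lambda_jL_{ji}(x')\ge0$ to get
$$\langle\lambda_ix-\lambda_jx',w_i-w_j\rangle\ge|w_i-w_j|^2 .$$
Thus $|\lambda_ix-\lambda_jx'|\ge|\lambda_ip_i-\lambda_jp_j|$, which means $\langle x,x'\rangle\le c_{ij}$.

(2) The condition $L_{ij}(x)\ge0$ reads
$$1-\langle x,p_i\rangle\le\frac{\lambda_j}{\lambda_i}\big(c_{ij}-\langle x,p_j\rangle\big).\tag{1}$$
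The left side is nonnegative, so $N_i$ grows with each ratio $\lambda_j/\lambda_i$. Choose $i$ maximizing $\lambda'_i/\lambda_i$.

(3) By linear independence, choose $z$ with $\langle z,p_i\rangle=\cos\epsilon-\lambda_i/2$ for all $i$. Then
$$|x-w_i-z|^2=|x-z|^2-2\lambda_i(\langle x,p_i\rangle-\cos\epsilon).$$
So prototype $i$ beats prototype $j$ on the open cap $\{\langle x,w_i-w_j\rangle>(\lambda_i-\lambda_j)\cos\epsilon\}$. Let $o$ be the centre of this cap and $r=\operatorname{dist}(o,p_i)$.

The point $p_i$ lies on the shortest arc from $o$ to $p_j$. The midpoint $(p_i+p_j)/(2\cos\epsilon)$ lies on the boundary of the cap. Hence the cap has radius $r+\epsilon$. Since $\{L_{ij}\ge0\}$ is the closed cap of radius $r$ about $o$, the claim follows. ∎

## B Proof of Theorem 2.4

### B.1 Reduction to a maximizer

Let $\mathcal V$ be the set of $v\in[0,1]^K$ such that $v_i\le\mu(B_i)$ for some separated family of closed, possibly empty, sets $B_i$. Closed subsets of $S$ form a compact space in the Hausdorff topology, and $\mu$ is upper semicontinuous on it. This gives the following property.

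> **(P)** If closed sets $B_i^l$ satisfy $\operatorname{dist}(B_i^l,B_j^l)\ge D_{ij}-o(1)$, and $0\le v_i^l\le\mu(B_i^l)$, then every limit point of $(v^l)$ lies in $\mathcal V$.

In particular, $\mathcal V$ is compact. Put $\alpha_i=\mu(A_i)$, fix $\beta>\log K/\min_i\alpha_i$, and let $v^*$ maximize
$$G(v)=-\tfrac1\beta\log\textstyle\sum_ie^{-\beta(v_i-\alpha_i)}$$
on $\mathcal V$. We have $G(v^*)\ge G(\alpha)$ and $G(v)\le\min_i(v_i-\alpha_i)$. Therefore $v_i^*\ge\alpha_i-(\log K)/\beta>0$.

Define $\lambda_i>0$ by $\lambda_i^{n-1}=\partial_iG(v^*)$. We will prove
$$v_i^*\le\mu(N_i(\lambda))\quad\text{for all }i.\tag{2}$$

The theorem follows from (2) by letting $\beta\to\infty$. Indeed, by (1), $\mu(N_i(\lambda))\to0$ if some ratio $\lambda_j/\lambda_i$ tends to zero. So all ratios stay bounded, and they converge along a subsequence. Finally, $\mu(N_i(\lambda))$ is upper semicontinuous in these ratios, by Fatou's lemma.

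From now on $\beta$ and $\lambda$ are fixed. Let $H=\operatorname{span}\{w_i-w_j\}$, which has dimension $K-1$, and put
$$q_i=\lambda_i^n\operatorname{proj}_Hw_i,\qquad Q_i(x)=\langle x,q_i\rangle .$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto $\mathbf 1^\perp$, and set $G_*(v)=G(v)-|\Pi(v-v^*)|^2$. Then $v^*$ is the only maximizer of $G_*$ on $\mathcal V$. Moreover, $\nabla G_*(v^*)=\nabla G(v^*)$ and $G_*(v+t\mathbf 1)=G_*(v)+t$.

### B.2 Soft classifiers and symmetry

Let $\kappa>0$ be small and put $\sigma=\kappa^2$. Constants $C$, and those in $O(\cdot)$, do not depend on $\kappa$.

Let $\chi\in C^2(\mathbb R)$ equal $1$ on $(-\infty,0]$ and $0$ on $[\sigma,\infty)$, with $\chi'(t)=-30t^2(\sigma-t)^2/\sigma^5$ in between. Since $|\chi'|$ is symmetric and unimodal,
$$\chi(1-\chi)\le\sigma|\chi'|.\tag{3}$$

Call $f=(f_{ij})_{i\ne j}$ *admissible* if all $f_{ij}:S\to\mathbb R$ are 1-Lipschitz and $f_{ij}+f_{ji}=D_{ij}$. Define
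$$\psi_i=\prod_{j\ne i}\chi(f_{ij}),\qquad V_i(f)=\int\psi_i\,d\mu,\qquad J(f)=G_*(V(f))+\kappa\sum_i\int\psi_iQ_i\,d\mu .$$
The function $\psi_i$ is supported in $S_i=\{f_{ij}\le\sigma\text{ for all }j\ne i\}$, and
$$\operatorname{dist}(S_i,S_j)\ge D_{ij}-2\sigma.\tag{4}$$
Truncating $f_{ij}$ to $[-1,D_{ij}+1]$ does not change $J$. So a maximizer exists by the Arzelà–Ascoli theorem.

**Maximizers satisfy $V(f)\to v^*$ as $\kappa\to0$.** Take separated closed sets $B_i$ with $\mu(B_i)\ge v_i^*$. The admissible family with $f^0_{ij}=\operatorname{dist}(\cdot,B_i)$ for $i<j$ has $V(f^0)\ge v^*$. By (P) and the strict monotonicity of $G$, we get $V(f^0)\to v^*$. Hence $\max J\ge G_*(v^*)-o(1)$. Now apply (P) to the maximizers and use the uniqueness of $v^*$.

**There is a symmetric maximizer.** The unit sphere of $H^\perp$ has dimension $n+1-K\ge K-1$. By the Borsuk–Ulam theorem, the odd continuous map
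$$\xi\mapsto\Pi\Big(\int\psi_i\operatorname{sign}\langle x,\xi\rangle\,d\mu\Big)_{i\le K}$$
vanishes at some unit vector $\xi\in H^\perp$.

Let $f^\pm$ be the even extension of $f$ from the hemisphere $\pm\langle x,\xi\rangle\ge0$. Folding is 1-Lipschitz, so both families are admissible. We have $V(f^\pm)=V(f)\pm t\mathbf 1$ for some $t$, and every $Q_i$ is even. Thus $J(f^+)+J(f^-)=2J(f)$, and $f^+$ is a maximizer.

Orthogonal maps fixing $H$ pointwise preserve $J$, so we may take $\xi$ independent of $\kappa$. Put $y=\langle x,\xi\rangle$. From now on, $f$ is a maximizer that is even in $y$. We set
$$\rho_i=\partial_iG_*(V(f))+\kappa Q_i .$$
Then $\rho_i\to\lambda_i^{n-1}>0$ uniformly.

**Notation.** Put $u_{ij}=\nabla f_{ij}$ and
$$\psi_{ij}=-\frac{\partial\psi_i}{\partial f_{ij}}\ge0,\qquad\psi_{ijk}=\frac{\partial^2\psi_i}{\partial f_{ij}\,\partial f_{ik}},\qquad W_{ij}=\{\psi_{ij}>0\}\subset S_i .$$
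Each $\psi_{ijk}$, including $\psi_{ijj}$, vanishes outside $W_{ij}\cap W_{ik}$. For $j\ne k$ we have $0\le\psi_{ijk}\le C\sigma^{-2}$.

Let $\tau_{ij}=(p_j-c_{ij}p_i)/s_{ij}$ be the unit tangent at $p_i$ towards $p_j$, and let $\gamma_{ijk}=\langle\tau_{ij},\tau_{ik}\rangle$. Linear independence gives $|\gamma_{ijk}|<1$ for $j\ne k$.

### B.3 Transport rays

We use the following special case of Klartag (2017, Theorems 1.4 and 1.5).

> **Needle decomposition.** Let $n\ge2$ and $F\in L^1(\mu)$ with $\int F\,d\mu=0$. Let $u$ maximize $\int uF\,d\mu$ among 1-Lipschitz functions. Then $F$ vanishes almost everywhere outside a set $T$ that is partitioned into geodesic arcs, along which $u$ increases at unit speed. Parametrize the arcs by $t=u$. The measure $\mu|_T$ is a mixture of measures $g(t)\,dt$ on these arcs. For almost every arc, $g$ is smooth and positive on an open interval $I$ carrying its measure, the function $r=g^{1/(n-1)}$ satisfies $r''+r\le0$ there, and $\int_IFg\,dt=0$.

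Admissible families form a convex set, and $f_{ij}$ may be shifted by a constant. First-order optimality therefore shows that $F=\rho_j\psi_{ji}-\rho_i\psi_{ij}$ and $u=f_{ij}$ satisfy the hypotheses.

The two terms of $F$ live on the disjoint layers $t\in[D_{ij}-\sigma,D_{ij}]$ and $t\in[0,\sigma]$. On almost every arc they have equal mass. Call the arc *active* if this mass is positive.

On each active arc, take the product of the two measures divided by their common mass. Mixing over the arcs gives a coupling $\pi_{ij}$ of $\rho_i\psi_{ij}\mu$ and $\rho_j\psi_{ji}\mu$. Let $\pi_{ji}$ be its transpose. For $\pi_{ij}$-almost every $(x,x')$ we have $x\in S_i$, $x'\in S_j$ and
$$x'=x\cos\ell+u_{ij}(x)\sin\ell,\quad \ell\in[D_{ij}-2\sigma,D_{ij}],\qquad u_{ij}(x)=\frac{x'-c_{ij}x}{s_{ij}}+O(\sigma).\tag{5}$$
We call $x'$ a *partner* of $x$. In an expression belonging to the pair $(i,j)$, a dot denotes the derivative at $x$ in the direction $u_{ij}$. We write $y'=\langle x',\xi\rangle$.

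**Lemma B.1.** *We have $\mu(W_{ij})\le C\sigma$. Consequently, $\pi_{ij}$ has total mass at most $C$.*

*Proof.* An active arc meets both layers, and $r$ is positive and concave on it. So the values of $g$ on $[0,\sigma]$ are at most $C$ times its values on $[D_{ij}/4,D_{ij}/2]$. Hence the first layer carries at most a fraction $C\sigma$ of the arc's measure. Active arcs cover $W_{ij}$ up to a null set. The second claim follows from $\rho_i\psi_{ij}\le C/\sigma$. ∎

The next lemma is a lower bound on the mean curvature of the soft boundary.

**Lemma B.2.** *Put $R=(\rho_i(x)/\rho_j(x'))^{1/(n-1)}$ and $B=(n-1)(R-c_{ij})/s_{ij}$. Then*
$$\sum_{k\ne i}\int\rho_iy^2\psi_{ijk}\langle u_{ij},u_{ik}\rangle\,d\mu\ \ge\int\Big(By^2+2y\dot y+y^2\frac{\dot\rho_i}{\rho_i}\Big)d\pi_{ij}-C\sigma-C\sigma\sum_{k\ne i,j}\int y^2\psi_{ijk}\,d\mu .$$

*Proof.* We work on one active arc, with $t\in[0,\sigma]$. There $R$ and $B$ are constant up to $O(\sigma)$. Write
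$$\varphi=\rho_iy^2,\qquad \psi=\psi_{ij}=|\chi'|m,\qquad m=\prod_{k\ne i,j}\chi(f_{ik}).$$
To the left of $I$, extend $g$ by zero and $m,\varphi$ by constants. The measure $dg$ is then $g'dt$ plus possibly a nonnegative atom at the left endpoint of $I$.

Since $\nabla\psi_{ij}=-\sum_k\psi_{ijk}u_{ik}$ almost everywhere, the arc contributes to the left side the amount
$$-\int\varphi\psi'g\,dt=\int\psi\varphi'g\,dt+\int\psi\varphi\,dg.\tag{6}$$
The first integral on the right gives the terms with $\dot y$ and $\dot\rho_i$. To bound the second, put
$$M=\int\psi g\,dt,\qquad E=\int\psi\,dg,\qquad\Gamma=\sum_{k\ne i,j}\int\psi_{ijk}\,g\,dt .$$

*A pointwise bound.* The two layers have equal mass, and $\int\psi_{ji}\,dt\le1$ over the far layer. So some $t'\in I$ in the far layer satisfies $g(t')\ge(1-C\sigma)R^{n-1}M$. From $r''+r\le0$ and $0<t'-t<\pi$ we get
$$r(t')\le r(t)\cos(t'-t)+r'(t)\sin(t'-t).$$
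Using $z^{1/(n-1)}\ge\min(1,z)$ with $z=M/g(t)$, we obtain
$$g'\ge(B-C\sigma)g-C(g-M)_+ .\tag{7}$$
In particular $dg+Cg\,dt\ge0$, and therefore $|dg|\le dg+2Cg\,dt$.

*The error term in (7).* The number $M$ is the mean of $mg$ under the probability measure $|\chi'|dt$. By (3),
$$\int|mg-M|\,|\chi'|\,dt\le2\int\chi(1-\chi)\,|d(mg)|\le2\sigma\int|\chi'|\,|d(mg)|\le2\sigma(\Gamma+E+CM).$$
Also by (3), $\int m(1-m)g\,|\chi'|\,dt\le\sigma\Gamma$. Moreover,
$$m(g-M)_+\le m(1-m)g+|mg-M| .$$
Integrating (7) against $\psi$ thus gives $(1+C_1\sigma)E\ge(B-C\sigma)M-C\sigma\Gamma$ for a constant $C_1\geq 0$. Since $B$ is bounded,
$$E\ge(B-C\sigma)M-C\sigma\Gamma .$$

*Inserting the weight.* Let $\varphi_0\ge0$ be the minimum of $\varphi$ on the layer, so that $\varphi\le\varphi_0+C\sigma$. As $dg+Cg\,dt\ge0$,
$$\int\psi\varphi\,dg\ge\varphi_0E-C\sigma M\ge B\int\psi\varphi g\,dt-C\sigma M-C\sigma\varphi_0\Gamma .$$
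Insert this in (6), use $\varphi_0\le\varphi$ in the last term, and integrate over the arcs. By Lemma B.1, the integral of $M$ over the arcs is bounded. ∎

### B.4 Corners

**Lemma B.3.** *For distinct $i,j,k$ and any fixed $C_0$,*
$$\int\rho_i\psi_{ijk}\Big[y^2\big(\gamma_{ijk}-\langle u_{ij},u_{ik}\rangle\big)-C_0\sigma(|y|+\sigma)\Big]d\mu\ge-C\sigma .$$

*Proof.* Discarding a null set, every $x\in W_{ij}\cap W_{ik}$ has partners in $S_j$ and $S_k$. These partners are at distance at least $D_{jk}-2\sigma$. By (5) and the spherical law of cosines,
$$\langle u_{ij},u_{ik}\rangle\le\gamma_{ijk}+C\sigma.\tag{8}$$
Let $\omega=(1+\gamma_{ijk})/2>0$, and let $Z$ be the part of $W_{ij}\cap W_{ik}$ where $\langle u_{ij},u_{ik}\rangle\ge\gamma_{ijk}-\omega$.

On the rest of $W_{ij}\cap W_{ik}$, the bracket is at least $\omega y^2-C_0\sigma(|y|+\sigma)\ge-C\sigma^2$. By Lemma B.1, this part contributes at least $-C\sigma$. On $Z$, the bracket is at least $-C\sigma$ by (8). So it suffices to show that $\mu(Z)\le C\sigma^2$.

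Let $x,\tilde x\in Z$ and $l\in\{j,k\}$, and let $x'\in S_l$ be a partner of $x$. By (4) and (5), $\langle\tilde x-x,x'\rangle\le2\sigma$. Since $\langle\tilde x-x,x\rangle=-|\tilde x-x|^2/2$, it follows that
$$\langle\tilde x-x,u_{il}(x)\rangle\le C\sigma+C|\tilde x-x|^2.\tag{9}$$

For a small constant $\delta$, split $Z$ into boundedly many measurable pieces on which $x$, $u_{ij}$ and $u_{ik}$ vary by at most $\delta$. Fix a point $x_0$ in one piece. Orthogonal projection onto $x_0^\perp$ is a bi-Lipschitz chart for this piece.

Let $\zeta$ be the projection of the difference of two points of the piece. Applying (9) in both orders gives
$$|\langle\zeta,u_{il}(x_0)\rangle|\le C\sigma+C\delta|\zeta|\qquad(l=j,k).$$
By (8) and the definition of $Z$, the unit vectors $u_{ij}(x_0)$ and $u_{ik}(x_0)$ are uniformly linearly independent. If $\zeta$ lies in their span and $\delta$ is small enough, we conclude that $|\zeta|\le C\sigma$. So every translate of this plane meets the projected piece in area at most $C\sigma^2$. Fubini's theorem finishes the proof. ∎

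### B.5 The second variation

**The deformation.** Let $P_{ij}(t)=p_i\cos t+\tau_{ij}\sin t$, so that $P_{ji}(D_{ij}-t)=P_{ij}(t)$. Fix $e\in\mathbb R^{n+1}$ and put $a(t)=\langle e,P_{ij}(t)\rangle$. On $S\times\mathbb R$ consider the vector field
$$X=a(t)\nabla y+y\,a'(t)\,\partial_t .$$
Let $g_S$ be the round metric. Since $\nabla^2y=-y\,g_S$ and $a''=-a$, the Lie derivative satisfies
$$\mathcal L_X(g_S-dt^2)=-2ay\,(g_S-dt^2).$$
So the flow of $X$ is conformal.

For small $|\theta|$, the time-$\theta$ map is $C^1$-close to the identity. It therefore carries the graph of $f_{ij}$ to the graph of a Lipschitz function $f_{ij}^\theta$. The condition $|\nabla f_{ij}|\le1$ says that $g_S-dt^2$ is nonnegative on the tangent spaces of the graph. Conformal maps preserve this condition. The field $X$ is also compatible with $f_{ji}=D_{ij}-f_{ij}$. Hence $f^\theta$ is admissible.

The function $f^\theta_{ij}(x)$ is jointly Lipschitz in $(\theta,x)$, and almost everywhere
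$$\partial_\theta f^\theta_{ij}=y\,a'(f^\theta_{ij})-a(f^\theta_{ij})\langle\nabla y,\nabla f^\theta_{ij}\rangle.\tag{10}$$
The maps of $S$ induced by the flow are uniformly bi-Lipschitz and continuous in $\theta$. The tangent spaces of the graph also move continuously along the flow. Hence $\theta\mapsto\nabla f_{ij}^\theta$ is continuous in $L^1$. By (10), $(f^\theta_{ij}-f_{ij})/\theta$ is bounded and converges in $L^1$ to
$$\eta_j=\langle e,\;yP_j'-\dot y_jP_j\rangle .$$
Here $i$ is fixed, and we abbreviate
$$P_j=P_{ij}(f_{ij}),\quad P'_j=P'_{ij}(f_{ij}),\quad\dot y_j=\langle\nabla y,u_{ij}\rangle,\quad a_j=\langle e,P_j\rangle,\quad a_j'=\langle e,P_j'\rangle .$$

**Differentiating twice.** For a smooth weight $\rho$, let $\mathcal I_i(\theta)=\int\rho\,\psi_i(f^\theta)\,d\mu$. Put $m_j^\theta=\prod_{k\ne i,j}\chi(f^\theta_{ik})$. Let $A$ be a primitive of $\chi'a$, where $a$ belongs to the pair $(i,j)$. By (10),
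$$\mathcal I_i'(\theta)=\sum_j\int\rho\,m_j^\theta\Big[y\,(\chi'a')(f^\theta_{ij})-\big\langle\nabla y,\nabla\big(A(f^\theta_{ij})\big)\big\rangle\Big]d\mu .$$

In the difference quotient at $0$, vary the two factors separately. The quotient of $m_j^\theta$ and the bracket both converge boundedly in $L^1$. When the bracket is varied, integrate its gradient term by parts against the Lipschitz field $\rho\,m_j^0\nabla y$. All terms then converge, and no second derivative of $f$ occurs. Using $\Delta y=-ny$, we find
$$\mathcal I_i''(0)=\int\Big[\rho\sum_{j\ne k}\psi_{ijk}\,\eta_j(\eta_k+a_j\dot y_k)+\rho\sum_j\psi_{ijj}\,y\,a_j'\eta_j-\sum_j\psi_{ij}\,a_j\eta_j\big(\langle\nabla\rho,\nabla y\rangle-(n+1)\rho y\big)\Big]d\mu .$$

**Summing over $e$.** Let $e$ run through an orthonormal basis of $\mathbb R^{n+1}$. Then
$$\sum_ea_j'\eta_j=y,\qquad\sum_ea_j\eta_j=-\dot y_j .$$
Where $\psi_{ijk}\ne0$ we have $P_j=p_i+O(\sigma)$ and $P_j'=\tau_{ij}+O(\sigma)$, and likewise for $k$. Also $\langle P_j,P_k-P_j\rangle=-|P_k-P_j|^2/2=O(\sigma^2)$. Hence
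$$\sum_e\eta_j(\eta_k+a_j\dot y_k)=\big\langle yP_j'-\dot y_jP_j,\ yP_k'-\dot y_k(P_k-P_j)\big\rangle=y^2\gamma_{ijk}+O(\sigma|y|+\sigma^2).$$

Now take $\rho=\rho_i$. Since $q_i\perp\xi$, we have $\langle\nabla\rho_i,\nabla y\rangle=-\kappa yQ_i$. Almost everywhere on $W_{ij}$ we have $\gamma_{ijj}=1=|u_{ij}|^2$.

For $j\ne k$, Lemma B.3 lets us replace $\gamma_{ijk}$ by $\langle u_{ij},u_{ik}\rangle$ in a lower bound. It also absorbs the error above and the last term of Lemma B.2. Applying Lemma B.2 gives
$$\sum_e\mathcal I_i''(0)\ge\sum_{j\ne i}\int\Big[By^2-(n-1)y\dot y+\frac{\kappa}{\rho_i}\big(y^2\dot Q_i-y\dot yQ_i\big)\Big]d\pi_{ij}-C\sigma.\tag{11}$$

**Rotating the reward.** Let $b=\operatorname{proj}_He$, and let $O_\theta$ be the group of rotations generated by $v\mapsto\langle v,b\rangle\xi-\langle v,\xi\rangle b$. Then
$$O_\theta q_i=q_i+\theta\langle q_i,e\rangle\xi-\tfrac{\theta^2}2\langle q_i,e\rangle b+O(\theta^3).$$
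The function
$$\theta\mapsto J(f^\theta\circ O_\theta)=G_*(V(f^\theta))+\kappa\sum_i\int\psi_i(f^\theta)\,\langle x,O_\theta q_i\rangle\,d\mu$$
has a maximum at $0$.

Each $\eta_j$ is odd in $y$ and each $\psi_{ij}$ is even. So $V(f^\theta)$ has derivative zero at $0$, and the Hessian of $G_*$ does not enter the second derivative. Summing the second derivatives over $e$ yields
$$0\ge\sum_i\Big[\sum_e\mathcal I_i''(0)+2\kappa\sum_{j\ne i}\int\psi_{ij}\,y\,\langle q_i,\dot y_jP_j-yP_j'\rangle\,d\mu-\kappa\int\psi_iQ_i\,d\mu\Big].\tag{12}$$
A direct computation gives $\operatorname{div}(y^2\nabla Q_i-yQ_i\nabla y)=-Q_i$. Together with $\nabla\psi_i=-\sum_j\psi_{ij}u_{ij}$, this implies
$$-\int\psi_iQ_i\,d\mu=\sum_{j\ne i}\int\psi_{ij}\big(y^2\dot Q_i-y\dot yQ_i\big)\,d\mu.\tag{13}$$

**Collecting terms.** By (5), up to errors $O(\sigma)$,
$$By^2-(n-1)y\dot y=\frac{n-1}{s_{ij}}(Ry^2-yy'),$$
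$$y^2\dot Q_i-y\dot yQ_i=\frac{y}{s_{ij}}\langle q_i,yx'-y'x\rangle,\qquad\dot y_jP_j-yP'_j=\frac{y'p_i-yp_j}{s_{ij}} .$$
Insert (11) and (13) in (12), and combine the pairs $(i,j)$ and $(j,i)$. Exchanging $i$ and $j$ replaces $R$ by $1/R$. We arrive at
$$\sum_{i<j}\frac1{s_{ij}}\int\Big[\frac{n-1}{R}(Ry-y')^2+2\kappa\Big\langle\frac{yq_i}{\rho_i(x)}-\frac{y'q_j}{\rho_j(x')},\ (y'p_i-yp_j)-(y'x-yx')\Big\rangle\Big]d\pi_{ij}\le C\sigma.\tag{14}$$

Let $\kappa\to0$. The second term is $O(\kappa)$, and $R\to\lambda_i/\lambda_j$ uniformly. Therefore
$$\int(\lambda_iy-\lambda_jy')^2\,d\pi_{ij}\to0.\tag{15}$$

Next, drop the first term in (14), which is nonnegative, and divide by $\kappa$. The right side becomes $C\kappa$. By (15) and Lemma B.1, we may replace $y'$ by $\lambda_iy/\lambda_j$, and each $\rho_i$ by $\lambda_i^{n-1}$, at a cost of $o(1)$. Put
$$\Theta_{ij}=(w_i-w_j)-(\lambda_ix-\lambda_jx').$$
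By the choice of the $q_i$, the inner product in (14) becomes $(\lambda_i/\lambda_j)\,y^2\langle w_i-w_j,\Theta_{ij}\rangle$.

By (5), $|\lambda_ix-\lambda_jx'|^2=|w_i-w_j|^2+O(\sigma)$. Hence $2\langle w_i-w_j,\Theta_{ij}\rangle=|\Theta_{ij}|^2+O(\sigma)$, and we conclude that
$$\int y^2\,|\Theta_{ij}|^2\,d\pi_{ij}\to0.\tag{16}$$
By (15), this also holds for $i>j$.

### B.6 Identifying the limit

Along a subsequence, $\psi_i$ converges weak-$*$ in $L^\infty$ to an even function $\phi_i$ with $0\le\phi_i\le1$ and $\int\phi_i\,d\mu=v_i^*>0$. By (4), the essential supports $E_i$ of the $\phi_i$ are separated.

We need two consequences of (5). Projecting $\Theta_{ij}$ onto the tangent space at $x$ gives
$$u_{ij}=-\frac{\nabla L_{ij}}{\lambda_js_{ij}}+O(|\Theta_{ij}|+\sigma).$$
Moreover, every $x\in S$ satisfies
$$|\lambda_ix-(w_i-w_j)|^2=\lambda_j^2-2\lambda_iL_{ij}(x).\tag{17}$$
For partners, the left side equals $|\lambda_jx'-\Theta_{ij}|^2$. So $|L_{ij}(x)|\le C|\Theta_{ij}|$.

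By Lemma B.1, the measures $y^2\psi_{ij}\mu/(\lambda_js_{ij})$ converge along a further subsequence to measures $\nu_{ij}\ge0$. By (16) and the two estimates above, $\nu_{ij}$ is supported on $\{L_{ij}=0\}$, and in the sense of distributions
$$y^2\,\nabla\phi_i=\sum_{j\ne i}\nabla L_{ij}\;\nu_{ij}.\tag{18}$$

Identify the hemisphere $\{y>0\}$ with the open unit ball of $\xi^\perp$ by projection. There the functions $L_{ij}$, $j\ne i$, are affine with linearly independent gradients. They all vanish at $\operatorname{proj}_Hp_i$, which lies in the open ball because $p_i\notin H$. So their signs cut the ball into $2^{K-1}$ nonempty convex chambers, and any two chambers differing in one sign share a wall.

By (18), $\phi_i$ is constant on each chamber. Also by (18), the constant does not decrease when a sign changes from negative to positive. Since $\phi_i\not\equiv0$, it is positive on the chamber where all signs are positive. By symmetry in $y$, we get $N_i(\lambda)\subset E_i$ for every $i$.

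Suppose that $\phi_i$ is positive on some other chamber. Then it is positive on a chamber with exactly one negative sign, say that of $L_{ij}$. Choose $x$ with $y>0$, $L_{ij}(x)=0$, and $L_{ik}(x)>0$ for $k\ne i,j$. Put
$$x'=\frac{\lambda_ix-(w_i-w_j)}{\lambda_j}.$$
By (17), $x'\in S$. From $|\lambda_ix-\lambda_jx'|=|w_i-w_j|$ we get $\operatorname{dist}(x,x')=D_{ij}$. For every $k$,
$$\lambda_jL_{jk}(x')=\lambda_i\big(L_{ik}(x)-L_{ij}(x)\big)\ge0,$$
so $x'\in N_j(\lambda)\subset E_j$.

The geodesic from $x$ to $x'$ starts in the direction $-\nabla L_{ij}(x)/(\lambda_js_{ij})$. It therefore enters the chamber under consideration, which lies in $E_i$. This gives $\operatorname{dist}(E_i,E_j)<D_{ij}$, a contradiction.

Hence $\phi_i$ vanishes almost everywhere outside $N_i(\lambda)$, and $v_i^*\le\mu(N_i(\lambda))$. This proves (2), and with it the theorem. ∎

## C Proof of Theorem 2.5

Suppose that all $R_i=R_i(h,\epsilon)$ have positive measure. Then we can choose points $x^{(i)}\in R_i$ with nonzero sum, and
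$$0<\Big|\sum_ix^{(i)}\Big|^2\le K+K(K-1)\cos2\epsilon .$$
So the matrix with unit diagonal and off-diagonal entries $\cos2\epsilon$ is positive definite. As $K\le n+1$, it is the Gram matrix of linearly independent points $p_i\in S$. The $R_i$ are separated with respect to these points. Theorem 2.4 and Lemma 2.3(3) give part 1.

Let $\lambda$ be the vector provided by Theorem 2.4. By Lemma 2.3(2), some $i$ satisfies $\mu(R_i)\le\mu(N_i(\lambda))\le\mu(N_i(\mathbf 1))$. The cell $N_i(\mathbf 1)$ is defined by the inequalities
$$\Big\langle x,\frac{p_i-p_j}{|p_i-p_j|}\Big\rangle\ge\sin\epsilon\qquad(j\ne i).$$
These unit normals have pairwise inner products $1/2$, as do those in the definition of $b_{n,K}$. Hence $\mu(N_i(\mathbf 1))=b_{n,K}(\epsilon)$. If some robust region is null, the bound in part 2 is trivial.

For the NPC with coordinate prototypes, a point with $x_i-x_j\ge\sqrt2\sin\epsilon$ has distance at least $\epsilon$ from the great sphere $\{x_i=x_j\}$. So each of its robust regions has measure at least $b_{n,K}(\epsilon)$, and equality holds. ∎

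## D Proof of Corollary 3.1

Let $h$ be the classifier on $\mathcal X$. Theorem 2.5(2), applied to $h\circ g$, gives a class $i$ with $\mu(R_i(h\circ g,\epsilon))\le b_{n,K}(\epsilon)$. Every $x$ outside this set is at distance less than $\epsilon$ from some $\tilde x$ with $h(g(\tilde x))\ne i$. Then $d(g(x),g(\tilde x))<L\epsilon$. ∎
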